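# Necessary and sufficient conditions for the weak oracle property: The role of the penalty function

Claude

*Autonomous unpublished manuscript*

## Abstract

Folded concave penalties are widely used for variable selection in generalized linear models. Chen, Sun and Fine (2016) gave sufficient conditions for the penalized likelihood to have a local maximizer with the weak oracle property, and left open the conditions that are also necessary. We determine exactly which folded concave penalties have this property for all designs with bounded covariates, bounded linear predictors and well-conditioned important covariates. With $n$ samples, $p$ covariates and $s$ important covariates, a suitable penalty exists in logistic or Poisson regression if and only if the minimum effect size dominates $\sqrt{(\log s)/n}+s/n$. The sharp limit on sparsity is therefore $s=o(n^{2/3})$, whereas the earlier theorem needs $s=o(n^{1/2})$. For linear and logistic regression we also characterize the penalties for which the global maximizer over bounded linear predictors has the property. The results give exact ranges of tuning parameters for SCAD, MCP, SICA and Log, and they separate SICA from Log.

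**Keywords and phrases:** Folded concave penalties; weak oracle property; generalized linear models; tuning parameters.

## 1. Introduction

A case-control genome-wide association study leads to a logistic regression whose covariates are genotypes. These covariates are bounded and correlated, and a complex trait may depend on many of them, each with a small effect. It is therefore useful to know how many effects a penalized likelihood can recover, how small they may be, and how the penalty must be tuned.

Commonly used folded concave penalties include SCAD (Fan and Li, 2001), MCP (Zhang, 2010), SICA (Lv and Fan, 2009) and Log (Friedman, 2008). Lv and Fan (2009) introduced the weak oracle property, which asks for exact zeros on the unimportant covariates and a small $L_\infty$ loss on the important ones. Fan and Lv (2011) proved it for generalized linear models. Chen, Sun and Fine (2016, Theorem 2) extended that result to penalties with several tuning parameters. Both theorems need $s=o(n^{1/2})$. The logistic regression bounds of Fan, Xue and Zou (2014) have the same limitation, and the result of Loh and Wainwright (2017) for generalized linear models needs $n\gtrsim s^3\log p$.

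Global solutions have been studied by Zhang and Zhang (2012) for least squares, by Fan and Lv (2013) on a thresholded parameter space, and by Ghosh, Gupta and Ghosh (2026) for an adaptive Log penalty. These papers give sufficient conditions on the penalty. Shen, Pan and Zhu (2012) and Shen et al. (2013) identify a necessary degree of separation between models and study $L_0$ and truncated $L_1$ methods in relation to it, but they do not characterize the penalties that succeed.

Sufficient conditions cannot show that a penalty fails, and Chen, Sun and Fine (2016, Section 6) noted that necessary and sufficient ones would sharpen their comparison of penalties. We supply such conditions for local maximizers (Theorem 1) and global maximizers (Theorem 2). They extend the range of sparsity to $s=o(n^{2/3})$ and show that, outside the Gaussian model, no folded concave penalty can go further. A version for a single design (Theorem 3) contains their theorem when the covariates and response variances are bounded, and it needs no bound on the concavity of the penalty.

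Several ideas come from earlier work. The exponent $2/3$ appears in Mammen's (1989) expansion of unpenalized M-estimators in linear models, and our Lemma 1 is an expansion of that kind. The term $s/n$ is the likelihood bias familiar from Neyman and Scott (1948) and Sur and Candès (2019). The threshold level in Theorem 2 and the plan of the first step of its proof are due to Zhang and Zhang (2012).

## 2. Theoretical results

### 2.1. Notations and problem setup

The responses $y_1,\dots,y_n$ are independent, with densities $\exp\{y_i\theta_{0i}-b(\theta_{0i})\}$ relative to a fixed measure. A fixed dispersion parameter can be absorbed by rescaling. Here $\theta_0=X\beta_0$, the matrix $X=(x_{ij})$ is deterministic with columns $x_1,\dots,x_p$, and $\beta_0$ has support $S=\{1,\dots,s\}$. The penalized likelihood is
$$Q_n(\beta)=l_n(\beta)-P(\beta),\qquad l_n(\beta)=n^{-1}\{y^\top X\beta-\mathbf 1^\top b(X\beta)\},\qquad P(\beta)=\sum_jp_\varpi(|\beta_j|).$$
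Everything except $b$ may depend on $n$. We write $A\ll B$ for $A/B\to0$, $\|v\|_n=\|v\|_2/\sqrt n$, and "w.h.p." for "with probability tending to one". The sequence $d=d_n>0$ is the order of the minimum effect size.

**Condition 1.** The penalty $p_\varpi$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $p_\varpi(0)=0$ and $p'_\varpi(0+)>0$.

**Condition 2.** The function $b$ is finite on $\mathbb R$, $b''>0$, and $L=\sup|b'''|/b''<\infty$.

Condition 2 is the self-concordance property used by Bach (2010). We have $L=1$ for logistic and Poisson regression, and $L=0$ only for the Gaussian model.

**Condition 3.** $2\le s=o(n)$, $p\ge2s$, $\log p=o(n)$ and $sd^2=O(1)$.

A *problem* is a sequence of pairs $(X,\beta_0)$. It is *regular* if it satisfies Condition 4.1, and *identifiable* if it also satisfies Condition 4.2, for some constant $M$ and all large $n$.

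**Condition 4.1.** $\max|x_{ij}|\le M$, $\|\theta_0\|_\infty\le M$, $\lambda_{\min}(X_S^\top X_S/n)\ge1/M$ and $\min_{j\le s}|\beta_{0j}|\ge d/M$.

**Condition 4.2.** For some $\alpha_n\to0$ and all $v\in\mathbb R^p$, $\ \|Xv\|_n^2\ge\|v\|_2^2/M-\alpha_n\|v\|_1^2/s$.

Condition 4.1 allows any correlation between important and unimportant covariates, and it does not normalize the columns. It implies $sd^2=O(1)$, so that part of Condition 3 costs nothing. Condition 4.2 is a restricted eigenvalue condition.

A penalty has the *weak oracle property* in a problem if w.h.p. $Q_n$ has a local maximizer $\hat\beta$ with
$$\hat\beta_{S^c}=0,\qquad \|\hat\beta-\beta_0\|_\infty=o_P(d).\tag{1}$$
Let $\Omega_R=\{\beta:\|X\beta\|_\infty\le R\}$. A penalty has the *global weak oracle property* if, for each constant $R>M$, w.h.p. the maximum of $Q_n$ over $\Omega_R$ is attained and all maximizers satisfy (1) and $\|X(\hat\beta-\beta_0)\|_\infty=o_P(1)$. The restriction to $\Omega_R$ is then inactive at $\hat\beta$.

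### 2.2. Necessary and sufficient conditions

Define
$$\eta_s=\sqrt{\frac{\log s}n}+\frac{Ls}n,\qquad \eta_p=\sqrt{\frac{\log p}n}+\frac{Ls}n,$$
$$\nu_c=\sqrt s\,p'_\varpi(cd),\qquad \lambda^*=\inf_{x>0}\Big\{\frac x2+\frac{p_\varpi(x)}x\Big\}.$$
The first two quantities describe the problem and the last two describe the penalty. The threshold level $\lambda^*$ is positive and at most $p'_\varpi(0+)$.

**Theorem 1** (Weak oracle property). *Assume Conditions 1–3. The penalty has the weak oracle property in every regular problem if and only if*
$$d\gg\eta_s+\nu_c\quad\text{and}\quad p'_\varpi(0+)\gg\eta_p+\nu_c\qquad\text{for every }c>0.\tag{2}$$

**Theorem 2** (Global weak oracle property). *Assume Conditions 1–3, $s\log p=o(n)$ and $B=\sup b''<\infty$. All constant multiples $tp_\varpi$, $t>0$, have the global weak oracle property in every identifiable problem if and only if*
$$d\gg\lambda^*\gg\eta_p+\nu_c\qquad\text{for every }c>0.\tag{3}$$

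In both cases the $L_\infty$ loss is $O_P(\eta_s+\nu_{1/(2M)})$. Quantifying over multiples makes Theorem 2 a statement about orders of magnitude.

**Corollary 1** (Limits of all penalties). *Under Conditions 2 and 3, some penalty satisfies (2) if and only if $d\gg\eta_s$, and some penalty satisfies (3) if and only if $d\gg\eta_p$. If $L>0$, then in the setting of either theorem such an effect size $d$ exists if and only if $s=o(n^{2/3})$.*

For example, take $s\asymp n^{0.6}$ and $p=n^2$. If $d=n^{-0.35}$, both properties are attainable in logistic regression. If $d=n^{-0.45}$, they are attainable in linear regression, but every folded concave penalty fails in some regular logistic problem, even though $d\gg\sqrt{(\log p)/n}$.

The restriction to $\Omega_R$ cannot be dropped from Theorem 2.

**Proposition 1** (Unrestricted maximization). *In logistic regression, under the assumptions of Theorem 2, suppose that the property stated there holds with $\mathbb R^p$ in place of $\Omega_R$. Then (3) holds and $d\gg s\eta_p^2$. In particular, $s=o(n^{4/7})$.*

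### 2.3. The role of the tuning parameters

SCAD and MCP have the derivatives
$$p'_{\rm SCAD}(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}\ \ (a>2),\qquad p'_{\rm MCP}(x)=(\lambda-x/a)_+\ \ (a>0).$$
The Log penalty is $\lambda\log(1+x/\tau)$, and SICA is $\lambda(1+\tau)x/(x+\tau)$. With $\lambda_0=p'_\varpi(0+)$, their derivatives are $\lambda_0(1+x/\tau)^{-\kappa}$, where $\kappa=1$ for Log and $\kappa=2$ for SICA. Conditions 2 and 3 are assumed in this subsection.

**Proposition 2** (SCAD or MCP). *Condition (2) is equivalent to $d\gg\eta_s$, $\lambda\gg\eta_p$ and $a\lambda\ll d$. Condition (3) is equivalent to $a\lambda\ll d$ and $\eta_p\ll\lambda\min(1,\sqrt a)\ll d$.*

**Proposition 3** (SICA or Log). *Condition (2) is equivalent to*
$$d\gg\eta_s,\qquad\lambda_0\gg\eta_p,\qquad\sqrt s\,(\tau/d)^\kappa\ll\min(1,d/\lambda_0).$$
*Condition (3) is equivalent to $\eta_p\ll\lambda^*\ll d$ and $\sqrt s\,(\tau/d)^\kappa\ll\lambda^*/\lambda_0$. Here*
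$$\lambda^*\asymp\min\{\lambda_0,\sqrt{\lambda_0\tau}\}\ \text{ for SICA},\qquad \lambda^*\asymp\min\{\lambda_0,\sqrt{\lambda_0\tau\log(2+\lambda_0/\tau)}\}\ \text{ for Log}.$$

**Corollary 2** (Restriction on $\tau$). *(a) SICA with $\tau=1/n$ and a suitable $\lambda$ satisfies (2) whenever $d\gg\eta_s$, and satisfies (3) whenever $d\gg\eta_p$. (b) Log can satisfy (3) whenever $d\gg\eta_p$, but only with $\log(d/\tau)\gg\sqrt s\,\eta_p/d$.*

By Proposition 2, SCAD can be tuned successfully exactly when $d\gg\eta_p$. The corresponding sufficient condition of Chen, Sun and Fine (2016, Proposition 1) requires $s\ll n^{1/6}$. MCP, SICA and Log also cover the range $\eta_s\ll d\lesssim\eta_p$, which confirms the advantage that those authors suggested. By Theorem 2, this advantage does not extend to global maximizers.

Corollary 2 distinguishes two penalties that their analysis treats alike. For SICA, $\tau$ can be set from $n$ alone. For Log, any choice $\tau\ge n^{-C}$ can satisfy (3) only if $d\gg\sqrt s\,\eta_p/\log n$.

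### 2.4. Conditions for a given design

Theorem 1 concerns the worst design in a class. The next result treats a single design, which need not be regular, and keeps the constant in the bound on $p'_\varpi(0+)$. In this subsection, $2d\le\min_{j\le s}|\beta_{0j}|$.

Let $\varepsilon=y-b'(\theta_0)$, $w_i=b''(\theta_{0i})$ and $\Sigma=\operatorname{diag}(w_i)$. Put $\langle v,v'\rangle_w=v^\top\Sigma v'/n$, with norm $\|\cdot\|_w$. Assume that $J=X_S^\top\Sigma X_S/n$ is nonsingular, and set
$$b_s=\|J^{-1}\|_\infty,\quad H=\max_i(X_SJ^{-1}X_S^\top)_{ii},\quad r=\frac{L\sqrt{sH}}n,\quad q=p'_\varpi(d)\sqrt{\frac s{\lambda_{\min}(J)}}.$$
For $j\le s$, let $z_j$ be the $j$th column of $X_SJ^{-1}$. For $j>s$, let $\gamma_j=J^{-1}X_S^\top\Sigma x_j/n$ and $z_j=x_j-X_S\gamma_j$. Finally, define
$$\xi_j=z_j^\top\varepsilon/n,\qquad \rho_j=r\|z_j\|_w+Lq^2\min(\|z_j\|_\infty,\sqrt H\|z_j\|_w).$$

**Condition 5.** $H(n^{-1}\log n+r^2+q^2)\to0$, $\ b_sp'_\varpi(d)+\max_{j\le s}\rho_j\ll d$, and $\max_{j>s}\rho_j\ll p'_\varpi(0+)$.

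**Theorem 3** (A given design). *Assume Conditions 1, 2 and 5. The weak oracle property holds if $\max_{j\le s}|\xi_j|=o_P(d)$ and, for some $\alpha>0$, w.h.p.*
$$\max_{j>s}\{|\xi_j|+\|\gamma_j\|_1p'_\varpi(d)\}\le(1-\alpha)p'_\varpi(0+).$$
*Conversely, the property implies that $\max_{j\le s}|\xi_j|=o_P(d)$ and, for every $\alpha>0$, w.h.p.*
$$\max_{j>s}\{|\xi_j|-\|\gamma_j\|_1p'_\varpi(d)\}\le(1+\alpha)p'_\varpi(0+).$$

When Condition 2 holds and the $x_{ij}$ and $w_i$ are bounded, the conditions of Chen, Sun and Fine (2016) imply these sufficient conditions. Their Conditions 4.2 and 4.4 are not needed, although the maximizer obtained here need not be strict. All proofs are in the Appendix.

## 3. Algorithm

When $d\gg\eta_p$, an estimate satisfying (1) can be computed by convex programming. We use the multi-stage relaxation of Zhang (2013), whose contraction argument we follow; see also Fan et al. (2018). Choose $\eta_p\ll\lambda_1\ll\lambda_2\ll d$ and a constant $R>M$. Starting from $\beta^{(0)}=0$, let
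$$\beta^{(i+1)}\in\arg\max_{\beta\in\Omega_R}\Big\{l_n(\beta)-\lambda_1\sum_{j:\,|\beta^{(i)}_j|\le\lambda_2}|\beta_j|\Big\}.$$
Then switch to the local linear approximation (LLA) of Zou and Li (2008), which replaces an iterate $\beta'$ by a maximizer of $l_n(\beta)-\sum_jp'_\varpi(|\beta'_j|)|\beta_j|$.

**Proposition 4.** *Assume Conditions 1–3, (2) and $d\gg\eta_p$. In an identifiable problem, w.h.p. $\beta^{(i)}$ is the maximum likelihood estimator on $S$ for all $i>\log_2s$, and all LLA iterates started there satisfy (1) uniformly.*

## 4. Conclusion and discussion

Over regular problems, the weak oracle property depends on the penalty only through its slope at zero and its slope at the scale of the minimum effect. For the global maximizer, the threshold level replaces the slope at zero and must also lie below the effect size. In every non-Gaussian model satisfying Condition 2, the likelihood bias imposes the further limit $d\gg s/n$, which no tuning removes.

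The necessity statements of Theorems 1 and 2 are worst-case statements, and a particular design may behave better. Theorem 2 does not cover Poisson regression. We have not shown that the exponent $4/7$ in Proposition 1 is attained, and we have not studied data-driven tuning.

## References

Bach F. Self-concordant analysis for logistic regression. Electron J Stat. 2010; 4:384–414.

Chen T-H, Sun W, Fine JP. Designing penalty functions in high dimensional problems: The role of tuning parameters. Electron J Stat. 2016; 10:2312–2328.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. J Amer Statist Assoc. 2001; 96:1348–1360.

Fan J, Liu H, Sun Q, Zhang T. I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. Ann Statist. 2018; 46:814–841.

Fan J, Lv J. Nonconcave penalized likelihood with NP-dimensionality. IEEE Trans Inform Theory. 2011; 57:5467–5484.

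Fan J, Xue L, Zou H. Strong oracle optimality of folded concave penalized estimation. Ann Statist. 2014; 42:819–849.

Fan Y, Lv J. Asymptotic equivalence of regularization methods in thresholded parameter space. J Amer Statist Assoc. 2013; 108:1044–1061.

Friedman JH. Fast sparse regression and classification. Technical report. 2008.

Ghosh S, Gupta S, Ghosh S. L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. 2026; arXiv:2610.38092.

Loh P-L, Wainwright MJ. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. Ann Statist. 2012; 40:1637–1664.

Loh P-L, Wainwright MJ. Support recovery without incoherence: A case for nonconvex regularization. Ann Statist. 2017; 45:2455–2482.

Lv J, Fan Y. A unified approach to model selection and sparse recovery using regularized least squares. Ann Statist. 2009; 37:3498–3528.

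Mammen E. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. Ann Statist. 1989; 17:382–400.

Neyman J, Scott EL. Consistent estimates based on partially consistent observations. Econometrica. 1948; 16:1–32.

Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique. 1981.

Shen X, Pan W, Zhu Y. Likelihood-based selection and sharp parameter estimation. J Amer Statist Assoc. 2012; 107:223–232.

Shen X, Pan W, Zhu Y, Zhou H. On constrained and regularized high-dimensional regression. Ann Inst Statist Math. 2013; 65:807–832.

Sur P, Candès EJ. A modern maximum-likelihood theory for high-dimensional logistic regression. Proc Natl Acad Sci. 2019; 116:14516–14525.

Talagrand M. Upper and Lower Bounds for Stochastic Processes. Springer; 2014.

Zhang C-H. Nearly unbiased variable selection under minimax concave penalty. Ann Statist. 2010; 38:894–942.

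Zhang C-H, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist Sci. 2012; 27:576–593.

Zhang T. Multi-stage convex relaxation for feature selection. Bernoulli. 2013; 19:2277–2293.

Zou H, Li R. One-step sparse estimates in nonconcave penalized likelihood models. Ann Statist. 2008; 36:1509–1533.

## Appendix

Write $g=\nabla l_n$. Condition 2 gives $e^{-L|t|}\le b''(\theta+t)/b''(\theta)\le e^{L|t|}$. Since $\log \mathrm Ee^{t\varepsilon_i}=b(\theta_{0i}+t)-b(\theta_{0i})-tb'(\theta_{0i})$, for $z\in\mathbb R^n$ we have
$$\log \mathrm Ee^{tz^\top\varepsilon}\le\tfrac12nt^2\|z\|_w^2e^{L|t|\|z\|_\infty}.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$\|X_Sv\|_\infty\le\sqrt H\,\|X_Sv\|_w.\tag{5}$$

The penalty is subadditive, and $p_\varpi(x)/x$ is nonincreasing. Choose $x_0$ with $x_0/2+p_\varpi(x_0)/x_0\le2\lambda^*$, so that $x_0\le4\lambda^*$. Then
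$$p_\varpi(x)\ge\lambda^*x-\frac{x^2}2,\qquad p_\varpi(x)\ge\frac{\lambda^*}2\min(x,\lambda^*),\qquad p_\varpi(x)\le2\lambda^*x\ \text{ if }x\ge4\lambda^*.\tag{6}$$

### A.1. Three lemmas

Let $\mathcal U=\{u\in\mathbb R^s:\|u\|_\infty\le p'_\varpi(d)\}$, $Z=J^{-1}X_S^\top\varepsilon/n$ and $\zeta=X_SZ$.

**Lemma 1.** *Suppose $H(n^{-1}\log n+r^2+q^2)\to0$. Then $\|\zeta\|_\infty=o_P(1)$. W.h.p., for all $u\in\mathcal U$, the function $l_n(\beta)-u^\top\beta_S$ has a unique maximizer $\beta(u)$ on $\{\beta_{S^c}=0\}$. With $\Delta=X(\beta(u)-\beta_0)$, uniformly in $u$ and $j$,*
$$\|\Delta\|_\infty=o_P(1),\qquad\|\Delta\|_w=O_P(\sqrt{s/n}+r+q),$$
$$\beta_j(u)-\beta_{0j}=\xi_j-(J^{-1}u)_j+O_P(\rho_j)\qquad(j\le s),$$
$$g_j(\beta(u))=\xi_j+\gamma_j^\top u+O_P(\rho_j)\qquad(j>s).$$
*The same holds with $\mathcal U=\{0\}$ and $q=0$.*

*Proof.* Let $H_i=(X_SJ^{-1}X_S^\top)_{ii}$, so that $n^{-1}\sum_iw_iH_i=s$. We have $\zeta_i=z^\top\varepsilon/n$, where $\|z\|_w^2=H_i$ and $\|z\|_\infty\le\sqrt{HH_i}$. If $H_i=0$, then $\zeta_i=0$. Otherwise (4) gives
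$$\log\mathrm E\exp(t\zeta_i\sqrt{n/H_i})\le\tfrac12t^2\exp(L|t|\sqrt{H/n}).$$
Taking $t=\pm2\sqrt{\log n}$ and a union bound gives $\|\zeta\|_\infty\le2\sqrt{H(\log n)/n}=o(1)$ w.h.p. Taking $t=\pm1$ gives $\mathrm E\zeta_i^4\lesssim H_i^2/n^2$. Hence $\mathrm E\|\zeta^2\|_w^2\lesssim sH/n^2$, where the square is componentwise, and so $L\|\zeta^2\|_w=O_P(r)$. Also $\mathrm E\|\zeta\|_w^2=s/n$.

Define $\psi(\Delta)_i=\{b'(\theta_{0i}+\Delta_i)-b'(\theta_{0i})\}/w_i-\Delta_i$. If $L|\Delta_i|\le\log2$, then $|\psi(\Delta)_i|\le L\Delta_i^2$ and $b''(\theta_{0i}+\Delta_i)\ge w_i/2$.

We expand the objective at $\beta_{0S}+Z$. Its gradient there is $-X_S^\top\Sigma\psi(\zeta)/n-u$. Its derivative in a direction $v$ is therefore at most $\chi\|X_Sv\|_w$, where $\chi=L\|\zeta^2\|_w+q$. We have $\sqrt H\chi=o_P(1)$.

By (5), w.h.p. every step $v$ with $\|X_Sv\|_w=t$, for $t$ just above $4\chi$, changes the objective by at most $\chi t-t^2/4<0$. By strict concavity there is a unique maximizer, and
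$$\Delta=\zeta+X_Sv,\qquad\|X_Sv\|_w\le4\chi.$$
This proves both bounds on $\Delta$.

Using $\Delta_i^2\le2\zeta_i^2+2(X_Sv)_i^2$ and (5), we obtain
$$|\langle z_j,\psi(\Delta)\rangle_w|\le2L\|z_j\|_w\|\zeta^2\|_w+32L\chi^2\min(\|z_j\|_\infty,\sqrt H\|z_j\|_w).$$
Since $\sqrt Hr\to0$, this is at most $\rho_j$ times a single $O_P(1)$ variable. The score equation $X_S^\top\{\varepsilon-\Sigma\Delta-\Sigma\psi(\Delta)\}/n=u$ yields
$$\beta_j(u)-\beta_{0j}=\xi_j-(J^{-1}u)_j-\langle z_j,\psi(\Delta)\rangle_w\qquad(j\le s).$$
For $j>s$, use $x_j=z_j+X_S\gamma_j$ and $\langle z_j,\Delta\rangle_w=0$ to get $g_j(\beta(u))=\xi_j+\gamma_j^\top u-\langle z_j,\psi(\Delta)\rangle_w$. ∎

**Lemma 2.** *Let $2d\le\min_{j\le s}|\beta_{0j}|$. Suppose that for all $u\in\mathcal U$ the point $\beta(u)$ exists, $\|\beta(u)-\beta_0\|_\infty<d$, and $\max_{j>s}|g_j(\beta(u))|<p'_\varpi(0+)$. Then some $\beta(u)$ is a local maximizer of $Q_n$.*

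*Proof.* Let $\sigma_j=\operatorname{sgn}\beta_{0j}$ and
$$\mathcal O=\{\beta:\ \beta_{S^c}=0,\ \sigma_j\beta_j>d\text{ for }j\le s\}.$$
The map $u\mapsto\beta(u)$ is continuous by the inverse function theorem. Thus $\beta(\mathcal U)$ is a compact subset of $\mathcal O$, and we let $\hat\beta$ maximize $Q_n$ on it.

For $\beta\in\mathcal O$, put $u_j=\sigma_jp'_\varpi(|\beta_j|)$, so that $u\in\mathcal U$. Concavity of the penalty and the definition of $\beta(u)$ give
$$Q_n(\beta(u))\ge l_n(\beta(u))-P(\beta)-u^\top(\beta(u)-\beta)_S\ge Q_n(\beta).$$
So $\hat\beta$ maximizes $Q_n$ over $\mathcal O$. By the strict inequality on the scores, for $\beta$ near $\hat\beta$ setting $\beta_{S^c}$ to zero does not decrease $Q_n$, and the resulting point lies in $\mathcal O$. ∎

**Lemma 3.** *Let $\|\theta_0\|_\infty=O(1)$, $\log N=o(n)$, and $T=\max_{j\le N}|v_j^\top\varepsilon|/n$ for deterministic vectors $v_j$.*

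*(a) If $\max_j\|v_j\|_n=O(1)$ and $\max_j\|v_j\|_\infty=O(\sqrt{n/\log 2N})$, then $\mathrm ET^2\lesssim(\log2N)/n$.*

*(b) If the entries are uniformly bounded and $0,v_1,\dots,v_N$ are at mutual Euclidean distances $\gtrsim\sqrt n$, then $T\gtrsim\sqrt{(\log2N)/n}$ with probability bounded away from zero.*

*Proof.* With $t=\sqrt{(\log2N)/n}$, (4) gives $\mathrm Ee^{ntT}\le(2N)^C$, which implies (a).

For (b) we use the Sudakov minoration for random signs (Talagrand, 2014, Chapter 5). It states that if $v_0,\dots,v_N$ have mutual distances at least $A$ and entries bounded by $A'$, then for a vector $\omega$ of independent symmetric signs,
$$\mathrm E\max_jv_j^\top\omega\gtrsim\min\{A\sqrt{\log(N+1)},\,A^2/A'\}.$$
Symmetrization, Jensen's inequality and the contraction principle give
$$n\mathrm ET\ge\tfrac12\min_i\mathrm E|\varepsilon_i|\cdot\mathrm E\max_j|v_j^\top\omega|.$$
Here $\mathrm E|\varepsilon_i|\ge(\mathrm E\varepsilon_i^2)^{3/2}(\mathrm E\varepsilon_i^4)^{-1/2}\gtrsim1$. Thus $\mathrm ET\gtrsim\sqrt{(\log2N)/n}$. Part (a) and the Paley–Zygmund inequality finish the proof. ∎

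### A.2. Proof of Theorem 3

For $u\in\mathcal U$ we have $\|J^{-1}u\|_\infty\le b_sp'_\varpi(d)$ and $|\gamma_j^\top u|\le\|\gamma_j\|_1p'_\varpi(d)$. Sufficiency therefore follows from Lemmas 1 and 2.

Conversely, a local maximizer satisfying (1) has, w.h.p.,
$$g_j(\hat\beta)=\sigma_jp'_\varpi(|\hat\beta_j|)\quad(j\le s),\qquad|g_j(\hat\beta)|\le p'_\varpi(0+)\quad(j>s).\tag{7}$$
So $\hat\beta=\beta(u)$ for some $u\in\mathcal U$, and Lemma 1 gives both conclusions. ∎

We now check the comparison made after Theorem 3. Put $\Gamma=\max_{j>s}\|\gamma_j\|_1$. Conditions 2.1–2.2, 3.1–3.3 and 4.1 of Chen, Sun and Fine (2016), with $d$ of the exact order specified there, give $\log p=o(n)$ and
$$b_s\sqrt{(\log n)/n}+b_sp'_\varpi(d)\ll d,\qquad sb_sd\to0,\qquad\Gamma p'_\varpi(d)\le Kp'_\varpi(0+)\ \text{ with }K<1,$$
$$p'_\varpi(0+)\gg s^2d^2+(1+\Gamma)\sqrt{(\log n)/n}+\sqrt{(\log p)/n}.$$
In particular, $sb_s^2\ll\sqrt n$. For bounded $x_{ij}$ and $w_i$ we have
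$$b_s\gtrsim1,\qquad H\lesssim sb_s,\qquad r\lesssim s\sqrt{b_s}/n,\qquad q^2\ll sd^2/b_s.$$
For $j\le s$, $\|z_j\|_w\le\sqrt{b_s}$ and $\|z_j\|_\infty\lesssim b_s$, so $\rho_j\lesssim sb_s/n+sd^2\ll d$. For $j>s$, $\|z_j\|_w\lesssim1$, so $\rho_j\lesssim n^{-1/2}+s^{3/2}d^2\ll p'_\varpi(0+)$. Condition 5 follows.

Finally, Lemma 3(a), applied to the columns of $X_S$ and of $X$, gives
$$\max_{j\le s}|\xi_j|=O_P\big(b_s\sqrt{(\log n)/n}\big),\qquad\max_{j>s}|\xi_j|=O_P\big(\sqrt{(\log p)/n}+\Gamma\sqrt{(\log n)/n}\big).$$
These bounds give the remaining hypotheses of Theorem 3.

### A.3. Sufficiency in Theorem 1

Fix a regular problem. We apply Lemmas 1 and 2 with $d_0=d/(2M)$ in place of $d$, and write $\nu=\nu_{1/(2M)}$.

Regularity gives $w_i\asymp1$ and $\lambda_{\min}(J)\gtrsim1$. Hence $H\lesssim s$, $r\lesssim Ls/n$ and $q\lesssim\nu$. Moreover, $\|z_j\|_w\lesssim1$, $b_s\lesssim\sqrt s$ and $\|\gamma_j\|_1\lesssim\sqrt s$.

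By (2) and $sd^2=O(1)$, we have $\sqrt s(\eta_s+\nu)\to0$. Therefore $\sqrt H(r+q)\to0$ and $s\log s=o(n)$. The latter implies $s\log n=o(n)$. So Lemma 1 applies, and $\rho_j\lesssim r+q$.

For $j\le s$, (5) gives $\|z_j\|_\infty\lesssim\sqrt s$. Lemma 3(a) then yields $\max_{j\le s}|\xi_j|=O_P(\sqrt{(\log s)/n})$.

For $j>s$, we have $\xi_j=x_j^\top\varepsilon/n-\langle x_j,\zeta\rangle_w$. Let $A=\sqrt{n/\log p}$. Let $v_j$ be the $\|\cdot\|_w$-projection of $x_j$ onto the convex set $\{v\in\operatorname{col}(X_S):\|v\|_\infty\le A\}$. W.h.p. this set contains $\pm A\zeta$, so the projection inequality gives
$$A|\langle x_j-v_j,\zeta\rangle_w|\le\langle x_j-v_j,v_j\rangle_w\le\|x_j\|_w^2.$$
Since $\langle v_j,\zeta\rangle_w=v_j^\top\varepsilon/n$, it follows that $\xi_j=(x_j-v_j)^\top\varepsilon/n+O(1/A)$. Lemma 3(a) yields $\max_{j>s}|\xi_j|=O_P(\sqrt{(\log p)/n})$.

Thus, uniformly in $u\in\mathcal U$,
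$$\|\beta(u)-\beta_0\|_\infty=O_P(\eta_s+\nu),\qquad\max_{j>s}|g_j(\beta(u))|=O_P(\eta_p+\nu).\tag{8}$$
For $u=0$ the term $\nu$ can be omitted. Condition (2) and Lemma 2 complete the proof. ∎

### A.4. Sufficiency in Theorem 2

Multiplying the penalty by $t$ multiplies $\lambda^*$ by a factor between $\min(1,t)$ and $\max(1,t)$, so we may take $t=1$. Condition (3) implies (2). Hence (8) holds, and w.h.p. $\beta(\mathcal U)\subset\Omega_R$. With $c_0=\frac12\min_{|x|\le R}b''(x)$,
$$l_n(\beta')\le l_n(\beta)+g(\beta)^\top(\beta'-\beta)-c_0\|X(\beta'-\beta)\|_n^2\qquad(\beta,\beta'\in\Omega_R).\tag{9}$$

The maximum over $\Omega_R$ is attained. Indeed, for a fixed value of $X\beta$ and a fixed orthant, the nonnegative concave function $P$ is minimized at a vertex, whose support indexes linearly independent columns. The points of $\Omega_R$ with such supports form a compact set. Let $\hat\beta$ be any maximizer.

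*Step 1: w.h.p. $\|\hat\beta-\beta_0\|_1\lesssim s\lambda^*$.* Since $b''\le B$, the errors are sub-Gaussian. By a $1/2$-net argument, the projection of $\varepsilon$ onto the span of $k$ given columns has norm above $x$ with probability at most $5^ke^{-x^2/(8B)}$. A union bound over supports gives a variable $W=O_P(\sqrt{(\log p)/n})=o_P(\lambda^*)$ such that
$$\varepsilon^\top Xv/n\le W\sqrt{\|v\|_0}\,\|Xv\|_n\quad\text{for all }v.$$

Put $\delta=\hat\beta-\beta_0$. We use Maurey's randomization (Pisier, 1981). Independently over $j$, let $v_j=\delta_j$ if $|\delta_j|>\lambda^*$. Otherwise let $v_j=\lambda^*\operatorname{sgn}\delta_j$ with probability $|\delta_j|/\lambda^*$, and $v_j=0$ with the remaining probability. By (6), averages over this randomization satisfy
$$\mathrm Ev=\delta,\qquad\mathrm E\|v\|_0\le2P(\delta)/\lambda^{*2},\qquad\mathrm E\|Xv\|_n^2\le\|X\delta\|_n^2+2M^2P(\delta).$$
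The Cauchy–Schwarz inequality gives $\varepsilon^\top X\delta/n\le o_P(1)\{\|X\delta\|_n^2+P(\delta)\}$. Subadditivity gives $P(\beta_0)-P(\hat\beta)\le2P(\delta_S)-P(\delta)$. So $Q_n(\hat\beta)\ge Q_n(\beta_0)$ and (9) imply that w.h.p.
$$c_0\|X\delta\|_n^2+P(\delta)\le4P(\delta_S).\tag{10}$$

Let $h$ be the larger of $4\lambda^*$ and the mean of the $s$ largest $|\delta_j|$. Jensen's inequality gives $P(\delta_S)\le sp_\varpi(h)$. Each coordinate outside the $s$ largest satisfies $|\delta_j|\le h$, and hence $p_\varpi(|\delta_j|)\ge|\delta_j|p_\varpi(h)/h$. Thus (10) and (6) give
$$\|\delta\|_1\le5sh,\qquad c_0\|X\delta\|_n^2\le8s\lambda^*h.$$
If $h>4\lambda^*$, then $\|\delta\|_2^2\ge sh^2$, and Condition 4.2 gives $(1/M-25\alpha_n)h\le8\lambda^*/c_0$. In either case $h\lesssim\lambda^*$.

*Step 2: w.h.p. $\hat\beta\in\beta(\mathcal U)$.* Let $D=\{j\le s:\sigma_j\hat\beta_j<d_0\}$. Put $u_j=0$ on $D$ and $u_j=\sigma_jp'_\varpi(|\hat\beta_j|)$ on $S\setminus D$. Now let $\delta=\hat\beta-\beta(u)$.

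On $S\setminus D$, concavity gives $p_\varpi(|\beta_j(u)|)-p_\varpi(|\hat\beta_j|)\le-u_j\delta_j$. On $D$ we have $|\delta_j|\ge d_0/2\gg\lambda^*$, so by (6) the same difference is at most $p_\varpi(|\delta_j|)\le(4\lambda^*/d_0)\delta_j^2$.

Apply (9) at $\beta(u)$. The terms in $u$ cancel, and (8) gives
$$0\le Q_n(\hat\beta)-Q_n(\beta(u))\le-c_0\|X\delta\|_n^2+o(1)\|\delta\|_2^2+o_P(\lambda^*)\|\delta_{S^c}\|_1-P(\delta_{S^c}).$$
By Step 1, $\|\delta_{S^c}\|_1=\|\hat\beta_{S^c}\|_1\lesssim s\lambda^*$. Condition 4.2 therefore yields
$$\|X\delta\|_n^2\ge\{1/M-o(1)\}\|\delta\|_2^2-o(\lambda^*)\|\delta_{S^c}\|_1.$$
With $c_1=\min(1,c_0/M)$, (6) gives $P(\delta_{S^c})\ge c_1\lambda^*\|\delta_{S^c}\|_1-c_1\|\delta\|_2^2/2$. Combining these bounds,
$$0\le-\{c_0/(2M)-o(1)\}\|\delta\|_2^2-\{c_1-o_P(1)\}\lambda^*\|\delta_{S^c}\|_1.$$
Hence $\delta=0$ w.h.p. None of the events used depends on the choice of maximizer, so Lemma 1 and (8) finish the proof. ∎

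### A.5. Necessity in Theorems 1 and 2

We treat both theorems together, with $\Lambda=p'_\varpi(0+)$ in the local case and $\Lambda=\lambda^*$ in the global case. In either case the assumed property provides a local maximizer $\hat\beta$ satisfying (1) and (7). Write $u_j=g_j(\hat\beta)$ for $j\le s$.

*The designs.* For $m$ a power of 4, let $G_m$ be the $m\times m$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$, with $G_1=1$. Its entries are $\pm1$, $G_m^\top G_m=mI$, and $G_m\mathbf 1=\sqrt m\,\mathbf 1$.

Each design below is block diagonal with three blocks. Any unused observations have zero covariates.

- The *core* varies from step to step. It uses at most $n/2$ observations and at most one unimportant covariate.
- The remaining $s'$ important covariates, if any, have coefficients $d$. Their block consists of the first $s'$ columns of $G_{m'}$, where $s'\le m'<4s'$, with each row repeated $\lfloor n/(4m')\rfloor$ times. Expanding $s'$ in base 4 shows that the row sums are at most $3\sum_{4^i\le s'}2^i\le6\sqrt{s'}$ in absolute value. The linear predictors are thus bounded.
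- The remaining unimportant covariates number at least $p/4$. They form a sign matrix $V$ with $n'=\lfloor n/4\rfloor$ rows, whose distinct columns have inner products at most $n'/2$, and which satisfies
$$\|Vv\|_2^2/n'\ge\|v\|_2^2/2-C\|v\|_1^2(\log p)/n'\quad\text{for all }v.$$
When $\log p=o(n)$, a matrix of independent symmetric signs has the first property w.h.p. by Hoeffding's inequality. It has the second w.h.p., with a universal $C$, by the lower restricted eigenvalue bound of Loh and Wainwright (2012).

Every core has bounded entries and linear predictors. It is also block triangular, with orthogonal columns of norm $\asymp\sqrt n$ in each diagonal block, so its smallest singular value is $\gtrsim\sqrt n$. All the problems are therefore regular, and they are identifiable when $s\log p=o(n)$.

In Steps 3–5 the core has three groups of $mk$ observations, where $k=\lfloor n/(6m)\rfloor$. Each group consists of $m$ cells of $k$ identical rows. We write $\mathbf 1_{(i)}$ for the indicator of group $i$.

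*Step 1: $d\gg n^{-1/2}$, and in the global case $d\gg\lambda^*$.* The core is one covariate, equal to a constant $\alpha\in(0,1]$ on $\lfloor n/2\rfloor$ observations, with coefficient $d$. Its score equation reads
$$x_1^\top\varepsilon/n=u_1+O(|\hat\beta_1-d|),\qquad u_1\ge0.$$
By the central limit theorem, the left side is below $-n^{-1/2}$ with probability bounded away from zero. So $d\gg n^{-1/2}$, and then $u_1=o_P(d)$.

In the global case, setting $\hat\beta_1$ to zero keeps the point in $\Omega_R$. Hence w.h.p.
$$p_\varpi(d/2)\le p_\varpi(\hat\beta_1)\le u_1\hat\beta_1+B\alpha^2\hat\beta_1^2/2.$$
As $\alpha$ is arbitrary, $p_\varpi(d/2)=o(d^2)$. By (6), $\lambda^*\ll d$, and in particular $\lambda^*\to0$.

*Step 2: scores of unimportant covariates.* Let the unimportant columns have entries bounded by $M_0$. In the global case, use the penalty $tp_\varpi$ with $t\le1$. Changing an unimportant coefficient by $\pm x$, where $x=\sqrt t\,x_0\to0$, stays in $\Omega_R$ w.h.p. Optimality gives
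$$|g_j(\hat\beta)|\le BM_0^2x/2+tp_\varpi(x)/x\le2\sqrt t\max(1,BM_0^2)\lambda^*.$$
This bound and (7) have two consequences, valid in both cases.

(i) For the original penalty, w.h.p. $\max_{j>s}|g_j(\hat\beta)|\le C_0\Lambda$, where $C_0$ depends only on $b$ and $M_0$.

(ii) For every $\alpha_0>0$ there is a $\hat\beta$ satisfying (1) such that, w.h.p., $|u_j|\le p'_\varpi(|\hat\beta_j|)$ for $j\le s$ and $\max_{j>s}|g_j(\hat\beta)|\le\alpha_0\Lambda$.

For (ii), take $t$ small in the global case. In the local case, apply the property to the regular problem whose unimportant columns are divided by $\alpha_0$.

The scores of the columns of $V$ are exactly $x_j^\top\varepsilon/n$. Thus (ii) and Lemma 3(b) give $\Lambda\gg\sqrt{(\log p)/n}$.

*Step 3: $\nu_c\ll\min(d,\Lambda)$.* Fix $c>0$ and $K\ge1$. Let $m$ be the largest power of 4 not exceeding $s-1$. Covariates $1,\dots,m$ have the rows of $G_m/K$ on group 1 and vanish elsewhere. Covariate $m+1$ is $\mathbf 1_{(2)}-\mathbf 1_{(1)}$. All $m+1$ coefficients equal $cd/2$. The unimportant core covariate is $\mathbf 1_{(1)}+\mathbf 1_{(3)}$.

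Let $T_i=\mathbf 1_{(i)}^\top\{y-b'(X\hat\beta)\}/n$. The first $m$ columns sum to $\sqrt m\,\mathbf 1_{(1)}/K$, and $m\ge s/8$. So (7) gives, w.h.p.,
$$T_1=\frac K{\sqrt m}\sum_{j\le m}u_j\ge\frac{K\nu_c}3,\qquad T_2=T_1+u_{m+1}\ge T_1.$$
On group 2 the fitted predictor is $\hat\beta_{m+1}$. Therefore $T_2=O_P(n^{-1/2})+o_P(d)$, and Step 1 gives $\nu_c\ll d$.

On group 3 the fitted and true predictors are zero, so $\Pr(T_3\ge0)\to1/2$. By (i), $T_1+T_3\le C_0\Lambda$ w.h.p., with $C_0$ independent of $K$. Hence $K\nu_c\le3C_0\Lambda$ for large $n$. As $K$ is arbitrary, $\nu_c\ll\Lambda$.

*Step 4: $d\gg\eta_s$.* Let $m$ be the largest power of 4 not exceeding $\min(s,n^{3/4})$. Change the signs of rows of $G_m$ to obtain a matrix $\tilde G$ whose first column is $\mathbf 1$. The $m$ important core covariates have the rows of $\tilde G$ on group 1, the rows of $2\tilde G$ on group 2, and zeros on group 3. Their coefficient vector is
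$$(\vartheta,0,\dots,0)^\top+\alpha m^{-1/2}\mathbf 1,$$
with constants $\vartheta\ne0$ and $0<\alpha<|\vartheta|/2$ to be chosen. All coefficients are $\gtrsim d$ in absolute value. The true predictors in cell $l$ of groups 1 and 2 are $\vartheta_l$ and $2\vartheta_l$, where $\vartheta_l=\vartheta\pm\alpha$.

Write $\vartheta_l+\Delta_l$ for the fitted predictor in group 1. Let $F(x)=b'(x)+2b'(2x)$. Let $Y_l=\bar\varepsilon_{l1}+2\bar\varepsilon_{l2}$, where $\bar\varepsilon_{li}$ is the mean error in cell $l$ of group $i$. The score equations are
$$F(\vartheta_l+\Delta_l)-F(\vartheta_l)=Y_l-U_l,\qquad U=\frac n{mk}\tilde G\,(u_1,\dots,u_m)^\top.$$

Put $\nu=\nu_c$ for a sufficiently small $c$, so that $\|u\|_2\le\nu$ w.h.p. By Step 3,
$$m^{-1}\|U\|_2^2\lesssim\nu^2,\qquad\|U\|_\infty\lesssim\sqrt s\,\nu=o(1).$$
Since $k\gtrsim n^{1/4}$, (4) gives $\max_l|Y_l|=o_P(1)$. As $F'>0$, it follows that $\max_l|\Delta_l|=o_P(1)$, and that w.h.p. $|\Delta_l|\asymp|Y_l-U_l|$ for all $l$.

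We have $\mathrm EY_l^2\asymp1/k$ and $\mathrm EY_l^4\lesssim1/k^2$. By the Paley–Zygmund inequality, with probability bounded away from zero,
$$\mathcal V:=m^{-1}\sum_l\Delta_l^2\ge c_2\,m/n-C\nu^2,\tag{11}$$
where $c_2>0$ depends only on $b$, $\vartheta$ and $\alpha$. Taylor expansion gives, uniformly in $j\le m$,
$$\hat\beta_j-\beta_{0j}=\frac1m\sum_l\frac{\tilde G_{lj}Y_l}{F'(\vartheta_l)}-\frac1m\sum_l\tilde G_{lj}\Big\{\frac{F''(\vartheta_l)}{2F'(\vartheta_l)}+o_P(1)\Big\}\Delta_l^2+O(\nu).\tag{12}$$
The second sum is absent if $L=0$.

Suppose $L>0$. Then $F''(x)=b'''(x)+8b'''(2x)$ is not identically zero, since otherwise $b'''(x)=(-8)^{-i}b'''(2^{-i}x)\to0$ for every $x$. Choose $\vartheta\ne0$ and a small $\alpha$ so that $F''$ does not vanish on $[\vartheta-\alpha,\vartheta+\alpha]$.

For $j=1$, all terms of the second sum in (12) have the same sign, while the first sum is $O_P(n^{-1/2})$. Thus (1) forces $\mathcal V=o_P(d)$, and (11) gives $m/n\ll d$. If $s>n^{3/4}$ infinitely often, then along that subsequence
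$$n^{-1/4}\ll d\lesssim s^{-1/2}\le n^{-3/8},$$
which is impossible. So $m\asymp s$ and $s/n\ll d$.

For any $L$, the first sum in (12) is now $o_P(d)$ uniformly in $j$. Distinct columns of $\tilde G$ differ in half of their entries, so Lemma 3(b) applies to these sums. It gives $\sqrt{(\log2m)/n}\ll d$. Since $\log2m\asymp\log s$, we conclude that $d\gg\eta_s$.

*Step 5: $\Lambda\gg s/n$ when $L>0$.* Let $f=b'''/b''$. The function $f(x)-2f(2x)$ is not identically zero, since otherwise $f(x)=2^{-i}f(2^{-i}x)\to0$ for every $x$. Use the core of Step 4, now choosing $\vartheta$ and $\alpha$ so that this function does not vanish on $[\vartheta-\alpha,\vartheta+\alpha]$.

Add an unimportant covariate $x_*$ whose values in cell $l$ of the three groups are $2/b''(\vartheta_l)$, $-1/b''(2\vartheta_l)$ and $1$. Take $\hat\beta$ from (ii). The derivation of (11) used only $\|u\|_2\le\nu$, so it still applies. In the score of $x_*$ the terms linear in $\Delta_l$ cancel, leaving
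$$\frac{x_*^\top\varepsilon}n-\frac kn\sum_l\{f(\vartheta_l)-2f(2\vartheta_l)+o_P(1)\}\Delta_l^2.$$
By (11) and $m\asymp s$, with probability bounded away from zero,
$$c_3\,s/n\le\alpha_0\Lambda+O_P(n^{-1/2})+O(\nu^2),$$
where $c_3>0$ does not depend on $\alpha_0$. The last two terms are $o_P(\Lambda)$ by Steps 2 and 3. Hence $s/n\ll\Lambda$.

Steps 1–5 give (2) in the local case and (3) in the global case. ∎

### A.6. Proofs of the propositions and corollaries

*Proof of Proposition 1.* Section A.5 applies unchanged to unrestricted maximizers, so (3) holds. Let $m$ be the largest power of 4 not exceeding $s/2$. Take a core with $2m$ important covariates, all with coefficient $d$. Its rows are those of $(\tilde G^\top,-\tilde G^\top)$ on group 1 and those of $(0,G_m)$ on group 2. The true predictors are $0$ and $d\sqrt m$, and the problem is identifiable.

By (7) and Lemma 1, $\|\hat\beta-\beta_0\|_2=o_P(\sqrt s\lambda^*)$. By (3), $\|u\|_2=o_P(\lambda^*)$. The largest eigenvalue of $X_S^\top X_S/n$ is bounded. So resetting the first $m$ coordinates of $\hat\beta$ to $d$ changes $l_n$ by $o_P(s\lambda^{*2})$.

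Next move these coordinates from $d$ to zero. Since $\tilde G^\top\mathbf 1=(m,0,\dots,0)^\top$, only $k$ linear predictors change, each by $md$. The logistic loss is 1-Lipschitz, so $l_n$ changes by at most $kmd/n\le d$.

By (6), deleting these coordinates from $\hat\beta$ lowers the penalty by at least $m\lambda^{*2}/2$. Optimality of $\hat\beta$ thus forces $s\lambda^{*2}\lesssim d$. Hence $s^3/n^2\le s\eta_p^2\ll d\lesssim s^{-1/2}$. ∎

*Proof of Proposition 2.* Each of (2) and (3) implies $p'_\varpi(cd)\ll\lambda$ for all $c>0$. The derivative is at least $\lambda/2$ on $[0,a\lambda/2]$, so this forces $a\lambda\ll d$. Conversely, $a\lambda\ll d$ gives $\nu_c=0$ for large $n$.

It remains to compute $\lambda^*$. If $a\ge1$, then $p'_\varpi(x)\ge\lambda-x$, and so $\lambda^*=\lambda$. For MCP with $a<1$, the function $x/2+p_\varpi(x)/x$ decreases up to $a\lambda$ and equals $x/2+a\lambda^2/(2x)$ afterwards. So $\lambda^*=\sqrt a\,\lambda$. ∎

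*Proof of Proposition 3.* Each set of conditions in the statement forces $\tau\ll d$. Then $\nu_c\asymp\sqrt s\lambda_0(\tau/d)^\kappa$ for fixed $c$, which gives the equivalences.

Let $x_*>0$ solve $p_\varpi(x)=x^2$. Since $p_\varpi(x)/x$ is nonincreasing, $x_*/2\le\lambda^*\le3x_*/2$. The equation is $x_*(1+x_*/\tau)=\lambda_0$ for SICA and $x_*^2=\lambda_0\tau\log(1+x_*/\tau)$ for Log. Treating the cases $\lambda_0\le\tau$ and $\lambda_0>\tau$ separately gives the stated orders. ∎

*Proof of Corollary 2.* (a) If $d\gg\eta_s$, take $\lambda_0=1$. Then $\lambda_0\gg\eta_p$ and $\nu_c\le\sqrt s/(cnd)^2=o(n^{-1/2})$, so (2) holds.

If $d\gg\eta_p$, choose $\lambda$ so that $x_*=\sqrt{d\eta_p}$. Then $\lambda_0\le2x_*^2/\tau$ for large $n$, and $\nu_c\le2\sqrt s\,\tau x_*^2/(cd)^2=o(n^{-1/2})$. So (3) holds.

(b) Keep $x_*=\sqrt{d\eta_p}$, so that $\lambda=x_*^2/\log(1+x_*/\tau)$. Take $\tau$ so small that $\lambda\le d/n$. Then $\nu_c\le\sqrt s/(cn)$, and (3) holds.

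Conversely, (3) gives $\tau\ll d$ and $\sqrt s\lambda/d\ll\lambda^*$, while (6) gives $\lambda^{*2}/2\le\lambda\log(1+d/\tau)$. Hence $\log(d/\tau)\gg\sqrt s\lambda^*/d\gg\sqrt s\,\eta_p/d$. ∎

*Proof of Corollary 1.* The bounds on $d$ are necessary by (2) and (3), and sufficient by Corollary 2(a). A sequence with $\eta_s\ll d\lesssim s^{-1/2}$ exists exactly when $\sqrt s\,\eta_s\to0$. For $L>0$ this means $s=o(n^{2/3})$. The same argument applies to $\eta_p$ when $s\log p=o(n)$. ∎

*Proof of Proposition 4.* Let $\beta^o$ be the point $\beta(u)$ at $u=0$, which is the maximum likelihood estimator on $S$. By Lemma 1 and (8), w.h.p.
$$\beta^o\in\Omega_R,\qquad\|g(\beta^o)\|_\infty\le\lambda_1/2,\qquad\min_{j\le s}|\beta^o_j|>2\lambda_2.$$
Let $\mathcal E_i$ be the symmetric difference of $S$ and $\{j:|\beta^{(i)}_j|>\lambda_2\}$, so that $|\mathcal E_0|=s$. Put $\delta=\beta^{(i+1)}-\beta^o$. Optimality and (9) give
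$$c_0\|X\delta\|_n^2+\tfrac12\lambda_1\|\delta_{S^c}\|_1\le\lambda_1\|\delta_{\mathcal E_i}\|_1\le\lambda_1|\mathcal E_i|^{1/2}\|\delta\|_2.$$
If $|\mathcal E_i|\le s$, then $\|\delta\|_1\le3\sqrt s\|\delta\|_2$, and Condition 4.2 gives $\|\delta\|_2\le C\lambda_1|\mathcal E_i|^{1/2}$. Each $j\in\mathcal E_{i+1}$ has $|\delta_j|\ge\lambda_2$. Therefore, for large $n$,
$$|\mathcal E_{i+1}|\le(C\lambda_1/\lambda_2)^2|\mathcal E_i|\le|\mathcal E_i|/4.$$
So $\mathcal E_i$ is empty for $i\ge\lfloor\log_2s\rfloor$, and then $\beta^{(i+1)}=\beta^o$.

Now let $\beta'\in\beta(\mathcal U)$ and put $u_j=\sigma_jp'_\varpi(|\beta'_j|)$. By (2) and (8), $\beta(u)$ satisfies the optimality conditions of the LLA step from $\beta'$, with strict inequality on $S^c$. All solutions of that step share the same $X\beta$, by strict concavity in the linear predictor. They therefore vanish on $S^c$ and equal $\beta(u)$. Thus every iterate stays in $\beta(\mathcal U)$, and (8) applies. ∎
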